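# The Limits of Meta-Learning Adversarial Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a learner can gain across $T$ adversarial linear bandit tasks, each with $m$ rounds in dimension $d$, when their true optimal actions lie in an unknown subspace of dimension $k$. Solving the tasks separately costs $\tilde O(d\sqrt m)$ regret per task, and knowing the subspace reduces this to $\tilde O(k\sqrt m)$. We prove that the minimax task-averaged regret over combinatorial action sets is
$$\Theta\big(\min\{m,\ \sqrt{kdm}+d\sqrt{km/T}\}\big)$$
whenever $\log(dmT)\lesssim k\le\min\{d,T\}$. Regret therefore stalls at the geometric mean of the two benchmarks for exponentially many tasks. Learners that access a convex action set through subexponentially many optimization or separation queries do worse. They suffer $\Omega(\min\{m,d\sqrt m\})$ per task, as if the tasks were unrelated. Up to subpolynomial factors, both lower bounds hold even when two actions suffice to solve every task. The proofs hide the shared structure behind a random code, and use hypercontractivity to show that bandit feedback reveals almost nothing about it.

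## 1 Introduction

A retailer who shows a bundle of offers learns the revenue of that bundle alone. A chemist who tries a mixture learns the yield of that mixture alone. Both repeat such searches many times, and the winning choices are often built from the same few ingredients. Can a learner discover these ingredients, and eventually perform as though it had been told them?

Balcan, Harris, Khodak and Wu [1] formalized this question as meta-learning with adversarial bandit feedback. For multi-armed bandits (MAB) and bandit linear optimization (BLO), their task-averaged regret improves when the optima *estimated by the algorithm* are similar. They asked for guarantees in terms of the *true* optima.

We study the case where the true optima span at most $k$ dimensions. On the simplex this means that $k$ arms solve all the tasks, which is the main example in [1]. On an ellipsoid it is the shared-representation assumption of multi-task linear bandits. For adversarial tasks on the simplex [4] and stochastic tasks on ellipsoids [9], polynomially many tasks remove the polynomial dependence on $d$ from the $\sqrt m$ term. It is natural to expect the same of linear bandits in general.

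We show that this fails, and we find the correct rates. For $m\ge d^2$, $T\ge d$ and $k\gtrsim\log(dmT)$, the worst case over action sets is as follows.

| What the learner has | Task-averaged regret |
|---|---|
| The subspace | $\tilde O(k\sqrt m)$ |
| The action set and unlimited computation | $\tilde\Theta(\sqrt{kdm})$ |
| Polynomially many oracle calls to the action set | $\tilde\Theta(d\sqrt m)$ |

For $k=\sqrt d$ the three coefficients of $\sqrt m$ are $d^{1/2}$, $d^{3/4}$ and $d$. They stay apart for $\exp(\Omega(\sqrt d))$ tasks.

The paper makes three contributions.

1. We construct task distributions indexed by a secret key, about which any adaptive bandit algorithm learns exponentially little per task (Theorem 3.1).
2. We determine the minimax task-averaged regret for combinatorial action sets up to a constant, and for general action sets up to a logarithmic factor (Theorem 4.1). The new part is the $\sqrt{kdm}$ lower bound.
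3. We prove an unconditional gap between unrestricted and oracle-efficient meta-learners. In the worst case the latter gain at most logarithmic factors from task-similarity (Theorem 5.1).

## 2 Related work

Adversarial bandit meta-learning was introduced in [1, 2]. Khodak et al. [3] obtain MAB bounds in terms of true optima under a gap assumption, while their BLO bounds use estimated optima. Azizi et al. [4] obtain $\tilde O(k^{3/2}\sqrt m)$ asymptotic regret per task for MAB without a gap. Related models include long-term memory [5] and linear contextual tasks [10].

For stochastic linear bandits, the usual assumption is that the *loss vectors* have rank $k$ [6–9]. On ellipsoids, Duong, Wang and Zhang [9] achieve $\tilde O(k\sqrt m+d^2+dm^{2/3}T^{-1/3}+km/T)$ efficiently. For concurrent tasks on general action sets, Hu et al. [7] prove an upper bound of $\tilde O(\sqrt{kdm}+d\sqrt{km/T})$ and conjecture that it is tight. The lower bounds in these works are $\Omega(k\sqrt m+d\sqrt{km/T})$. We establish the rate of Hu et al. as the minimax rate for low-rank *optima*. This does not settle their conjecture, because our hard losses are not of low rank.

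Our upper bound is a direct application of Exp2 with experts [11]. The lower bounds combine several known ideas:

- Limited information about a long random string says little about randomly chosen functions of it. This underlies bounded-storage cryptography [15], and Gavinsky et al. [16] exploit it through hypercontractivity.
- Hiding a distribution with a random code is Wyner's soft covering [17]. Hiding a direction by matching moments is familiar from statistical query bounds [18].
- We measure information by the Shtarkov integral [19] and bound it by an online prediction argument, in the spirit of [20]. We decouple the learner from the action set using the mutual information method of [21].
- Noise shared across coordinates appears in [14], and convex bodies with hidden spikes appear in oracle lower bounds such as [22].

## 3 Hiding task-similarity from bandit algorithms

A learner faces tasks $t=1,\dots,T$ over a compact set $\mathcal K\subset\mathbb R^d$. In round $i\le m$ of task $t$ it plays $x_{t,i}\in\mathcal K$ and observes only $\langle\ell_{t,i},x_{t,i}\rangle$. The losses are fixed in advance and satisfy $|\langle\ell_{t,i},x\rangle|\le1$ on $\mathcal K$. With $x_t^*\in\arg\min_{x\in\mathcal K}\sum_i\langle\ell_{t,i},x\rangle$, the **task-averaged regret** is
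$$\mathrm{Reg}=\frac1T\sum_{t=1}^T\sum_{i=1}^m\langle\ell_{t,i},x_{t,i}-x_t^*\rangle .$$

A loss sequence is **$k$-similar** if $x_1^*,\dots,x_T^*$ can be chosen in a common subspace of dimension at most $k$. It has **two optima** if they can be chosen from a set of two points. Let $R_k(\mathcal K)$ be the minimax expected regret over $k$-similar sequences, for randomized learners that know $\mathcal K$, $k$, $m$ and $T$.

Throughout, $L=16+\log(dmTQ)$. Here $Q\ge1$ is the oracle budget in Section 5, and $Q=1$ in Section 4. Complete proofs are in the appendices.

### 3.1 Bandit learners as probers

Each hard task is described by a vector $r\in\{\pm1\}^D$, and playing an action amounts to taking a noisy linear measurement of $r$. Fix $\varepsilon,\rho>0$. In each task a **prober** adaptively chooses $z_1,\dots,z_m\in\mathbb R^D$ with $\|z_i\|_2\le\rho$ and $\varepsilon\|z_i\|_1\le\frac12$. It observes
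$$y_i=\xi_i-\varepsilon\langle r,z_i\rangle,$$
where the $\xi_i$ are independent with density $p(v)=12(\frac12-|v|)_+^2$. The **transcript** of the task is $h=(z_i,y_i)_{i\le m}$. The prober has a random seed and remembers earlier tasks.

We will choose $\varepsilon$ so that a transcript reveals only a small fraction of the information in $r$. This alone does not prevent meta-learning, since information about the shared structure could accumulate across tasks. The next construction stops it from accumulating.

### 3.2 A keyed distribution over tasks

Let $D=nB$ and split $r$ into blocks $r^1,\dots,r^n\in\{\pm1\}^B$. A **link** is a random function $g:\{\pm1\}^B\to[-1,1]$ of one of two types:

- a *coordinate link* is $g(v)=v(a)$, with $a$ uniform in $[B]$;
- a *sine link* is $g(v)=\sin(\langle w,v\rangle/\sqrt B)$, with $w$ uniform in $\{\pm1\}^B$.

For $\beta\in(0,1]$, a **$(\delta,\beta)$-code** is a random list $c_1,\dots,c_M\in\{\pm1\}^n$ with two properties. First, its law is unchanged if any one coordinate is flipped in all the words. Second, for every nonempty $J\subseteq[n]$,
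$$\mathbb E\,\bar c(J)^2\le\delta^2\beta^{-|J|},\qquad\text{where }\ \bar c(J)=\frac1M\sum_{u=1}^M\prod_{j\in J}c_u(j).$$
For example, $M$ independent uniform words form an $(M^{-1/2},1)$-code.

A **key** $\omega$ consists of a code and $n$ links $g_1,\dots,g_n$ of the same type, all independent. To **plant** $\omega$ in task $t$, draw $u_t$ uniformly from $[M]$. Then draw $r_t$ with density $\prod_j(1+c_{u_t}(j)g_j(r^j))$ relative to the uniform distribution. This is a density because links are odd functions. Given the key, the vectors $r_t$ are i.i.d. with density
$$\pi_\omega(r)=\frac1M\sum_{u=1}^M\prod_{j=1}^n\big(1+c_u(j)g_j(r^j)\big).$$
In the **null** experiment the keys are drawn in the same way, but the $r_t$ are independent and uniform.

**Theorem 3.1.** *Suppose $\beta B\ge1$ and $13\varepsilon\rho\sqrt{Dm}\le\alpha D$. Let $\Gamma=\delta e^{\alpha n/\beta}$.*

*(a) Suppose a random key $\omega$ is planted and is not shown to the prober. Then the joint law of the key, seed and transcripts is within total variation $T\Gamma$ of its null law.*

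*(b) Suppose the prober is shown independent keys $\Omega=(\omega_1,\dots,\omega_N)$, and $\omega_\nu$ is planted for a secret uniform index $\nu$. If all probes lie in a fixed finite set $\mathcal Z$, then the joint law of $\Omega$, $\nu$, the seed and the transcripts is within total variation*
$$T\Gamma+T\sqrt{\frac{m\log|\mathcal Z|}{2N}}$$
*of its null law.*

*Proof sketch.* The likelihood ratio of a task is the average of $\pi_\omega$ under the null posterior of $r$. By hypercontractivity, it typically differs from one by at most $\delta$ times the $L^{1+1/(\beta B)}$ norm of the posterior density. The posterior can be as large as about $e^{\alpha D}$, but this weak norm reduces the exponent to $\alpha n/\beta$. For (b), a transcript carries at most $m\log|\mathcal Z|$ nats about $\Omega$. It therefore behaves towards a typical key in the list as it would towards a fresh key. ∎

Take $M=e^{\Theta(n)}$ independent words and a small enough constant $\alpha$. Then $\Gamma$ is exponentially small in $n$, even though the prober may learn a constant fraction of every task.

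## 4 Combinatorial bandits

Our first application concerns action sets $\mathcal K\subseteq\{0,1\}^d$ that the learner knows completely.

For the upper bound, let $\mathcal S\subseteq\mathcal K^T$ be a finite set of candidate sequences of optima. Restricting to the span of $\mathcal K$ if necessary, the Kiefer–Wolfowitz theorem [23] gives a distribution $\mu$ on $\mathcal K$ whose second moment satisfies $x^\top\Sigma_\mu^{-1}x\le d$ on $\mathcal K$. Start from uniform weights $q$ on $\mathcal S$. In every round of task $t$:

1. With probability $\eta d$ play $x\sim\mu$. Otherwise draw $\sigma\sim q$ and play $x=\sigma_t$.
2. Form $\hat\ell=\Sigma^{-1}x\,\langle\ell,x\rangle$, where $\Sigma$ is the second moment of the sampling distribution.
3. Multiply each $q(\sigma)$ by $\exp(-\eta\langle\hat\ell,\sigma_t\rangle)$ and normalize.

This procedure explores all $d$ dimensions in every task, so it looks wasteful once many tasks have been seen. The next theorem shows that it is optimal.

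**Theorem 4.1.** *There is a universal constant $C$ such that the following hold for $d\ge2$.*

*(a) Every $\mathcal K\subseteq\{0,1\}^d$ has $R_k(\mathcal K)\le3\sqrt{kdm(1+d/T)}$. Every compact $\mathcal K\subset\mathbb R^d$ has*
$$R_k(\mathcal K)\le1+\sqrt{12\,kdm(1+d/T)\log(12km)}.$$

*(b) If $CL\le k\le d$, some $\mathcal K\subseteq\{0,1\}^d$ with $|\mathcal K|\le e^k$ has $R_k(\mathcal K)\ge\frac1C\min\{m,\sqrt{kdm}\}$.*

*(c) If $k\le T$, some $\mathcal K\subseteq\{0,1\}^d$ has $R_k(\mathcal K)\ge\frac1C\min\{m,d\sqrt{km/T}\}$.*

*(d) On some $\mathcal K\subseteq\{0,1\}^d$, every learner has worst-case expected regret at least $e^{-C\sqrt{L\log L}}\min\{m,\sqrt{dm}\}$ over sequences with two optima.*

*The lower bounds also hold if the learner may play in the convex hull of $\mathcal K$.*

Combining (a)–(c) with the trivial bound $2m$ gives the minimax rate.

**Corollary 4.1.** *If $CL\le k\le\min\{d,T\}$, then*
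$$\max_{\mathcal K\subseteq\{0,1\}^d}R_k(\mathcal K)=\Theta\Big(\min\Big\{m,\ \sqrt{kdm}+d\sqrt{km/T}\Big\}\Big).$$

By (d), the same formula holds for all $2\le k\le\min\{d,T\}$ up to a factor $(dmT)^{o(1)}$.

On the action set in (b), restarting Exp2 in every task already gives regret $O(\sqrt{dm\log|\mathcal K|})=O(\sqrt{kdm})$. There, exponentially many earlier tasks are worth only a constant factor. Near-ties are not the cause. In each hard task a unique action beats every other by $\Omega(\min\{1,\sqrt{kd/m}\})$ in every round.

The cause is the feedback. If $x_t^*$ were revealed after each task, running Exp2 on the span of the earlier optima would give regret $O(k\sqrt m+km/T)$, since that span grows at most $k$ times.

The theorem also shows what guarantees of the form $o_T(1)+V\sqrt m$, the target in [1], can conceal. One can achieve $V=O(k)$ by treating each of the at most $|\mathcal K|^k$ candidate subspaces as an arm of Exp3 [24], and running Exp2 on the chosen subspace for a whole task. But no method approaches this limit at a polynomial rate. Taking $m=d$ and $T$ a large power of $d$ in (d) gives the following.

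**Corollary 4.2.** *There are no constants $a,b,\zeta>0$ for which expected regret $(dm)^bT^{-a}+b\,d^{1/2-\zeta}\sqrt m$ is achievable on sequences with two optima, for all $d$, $m$, $T$ and $\mathcal K\subseteq\{0,1\}^d$.*

## 5 Bandit linear optimization with oracles

The procedure of Section 4 saves a factor $\sqrt{d/k}$ over the worst-case single-task rate, but it enumerates subspaces. Our second application asks whether an efficient method can obtain any of this saving.

An **oracle learner** accesses a compact convex set $\mathcal K$ through two oracles. One returns the least-norm maximizer of a given linear function. The other returns the Euclidean projection of a given point, which also provides membership and separation. On every such set, the learner must play feasible points and make at most $Q$ calls in total. Its other computation is unrestricted. Polynomially many calls suffice for $\tilde O(d\sqrt m)$ regret on a single task over a well-rounded body [13].

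**Theorem 5.1.** *There is a universal constant $C$ such that the following hold for $d\ge2$ and every oracle learner.*

*(a) If $CL\le k\le d$, there are a convex set and a $k$-similar sequence on which*
$$\mathbb E\,\mathrm{Reg}\ge\tfrac1C\min\{m,d\sqrt m\}.$$

*(b) There are a convex set and a sequence with two optima on which*
$$\mathbb E\,\mathrm{Reg}\ge e^{-C\sqrt{L\log L}}\min\{m,d\sqrt m\}.$$

Part (a) allows both the number of tasks and the number of calls to be exponential in $k$. For $m\ge d^2$ and $m,T,Q$ polynomial in $d$, part (b) gives regret $d^{1-o(1)}\sqrt m$ on a problem that an informed learner would treat as a two-armed bandit.

The hard sets are well conditioned. Within a known affine hull, they contain a ball of constant radius and have diameter $O(\sqrt d)$. The optima are mostly or partly at thin spikes, which the oracle returns only when queried in a well-aligned direction. One task does not determine such a direction accurately enough, and Theorem 3.1 prevents the learner from pooling tasks to find one.

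## 6 Conclusion

We have characterized the worst-case value of low-dimensional true optima in adversarial linear bandits. With subexponentially many tasks, they reduce regret from $d\sqrt m$ to $\sqrt{kdm}$ and no further. With subexponentially many oracle calls, they give essentially no reduction. Stronger guarantees therefore require more than a low-dimensional set of optima. Possible additions are similar losses, optima concentrated near one point, a gap large enough to identify the optimum, or special geometry.

Our results have three limitations. The hard action sets are random constructions, so we do not determine the rate for specific polytopes such as shortest paths. Theorem 5.1 does not cover learners given an explicit description of the set, such as an exact barrier. Finally, for $k$ below $\log(dmT)$, a subpolynomial factor separates our upper and lower bounds.

## A Proof of Theorem 3.1

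*Proof.* Condition on the seed, so that the prober is deterministic. Write $\mathbb E_0$ for null expectation. The expectation $\mathbb E_r$ and all norms of functions of $r$ refer to the uniform distribution. For a transcript $h$, define
$$F_h(r)=\prod_{i=1}^mp(y_i+\varepsilon\langle r,z_i\rangle),\qquad a(h,\omega)=\frac{\mathbb E_r[F_h\pi_\omega]}{\mathbb E_rF_h},\qquad Z(h,\omega)=(1-a(h,\omega))_+ .$$
These quantities do not depend on the rule that selected the probes.

Let $\omega$ be the planted key. The likelihood ratio of the planted law to the null law is $\prod_ta(h_t,\omega)$. For nonnegative numbers, $(1-\prod_ta_t)_+\le\sum_t(1-a_t)_+$. Hence the total variation distance is at most
$$\sum_{t=1}^T\mathbb E_0Z(h_t,\omega).\tag{1}$$

Let $\bar Z(h)=\mathbb E_{\omega'}Z(h,\omega')$ for a fresh key $\omega'$. Condition on everything the prober has seen before task $t$. Then $h_t$ is a function of $y\in\mathbb R^m$, and $y$ has null density $\|F_h\|_1$. Put $\sigma=1/(\beta B)$ and $\vartheta=\sigma/(1+\sigma)$. Lemma A.2, Hölder's inequality and Lemma A.1 give
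$$\begin{aligned}
\mathbb E_0\bar Z(h_t)&\le\int\mathbb E_{\omega'}\big|\mathbb E_r[F_h(\pi_{\omega'}-1)]\big|\,dy\le\delta\int\|F_h\|_{1+\sigma}\,dy\\
&\le\delta\int\|F_h\|_1^{1-\vartheta}\|F_h\|_\infty^{\vartheta}\,dy\le\delta\Big(\int\|F_h\|_\infty\,dy\Big)^{\vartheta}\le\delta e^{\sigma\alpha D}=\Gamma .
\end{aligned}\tag{2}$$
In (a), the key is independent of $h_t$ under the null, so (1) and (2) prove the claim.

In (b), $\nu$ is independent of $(\Omega,h_t)$ under the null. The $t$th term of (1) therefore equals $\mathbb E_0W(h_t,\Omega)$, where $W(h,\Omega)=\frac1N\sum_vZ(h,\omega_v)$. For fixed $h$, this is an average of $N$ independent $[0,1]$-valued variables with mean $\bar Z(h)$. Hoeffding's lemma and the Donsker–Varadhan inequality give, for every $\lambda>0$,
$$\lambda\,\mathbb E_0\big[W(h_t,\Omega)-\bar Z(h_t)\big]\le I(\Omega;h_t)+\frac{\lambda^2}{8N},$$
where the mutual information is under the null. Optimizing $\lambda$ gives $\mathbb E_0W\le\Gamma+\sqrt{I(\Omega;h_t)/(2N)}$.

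Given $\Omega$ and the earlier transcripts, the null density of $h_t$ on $\mathcal Z^m\times\mathbb R^m$ is either $0$ or $\mathbb E_rF_h$. A prober that chooses its probes uniformly from $\mathcal Z$ has transcript density $|\mathcal Z|^{-m}\mathbb E_rF_h$. Thus every conditional law of $h_t$ has KL divergence at most $m\log|\mathcal Z|$ from one fixed law. It follows that $I(\Omega;h_t)\le m\log|\mathcal Z|$. ∎

**Lemma A.1.** *Every deterministic prober satisfies*
$$\int_{\mathbb R^m}\max_rF_h(r)\,dy\le\exp\big(13\varepsilon\rho\sqrt{Dm}\big).$$

*Proof.* Let $\gamma^2=\frac16\varepsilon\rho\sqrt{D/m}$. If $\gamma>\frac12$, the claimed exponent exceeds $19m$. The claim then holds because the integrand is at most $3^m$ and vanishes outside $[-1,1]^m$.

Assume $\gamma\le\frac12$. For $v\in\mathbb R$, let $\bar v$ be the nearest point with $|\bar v|\le\frac12-\gamma$, and set
$$\psi(v)=-\frac{2\,\mathrm{sign}(v)}{1/2-|\bar v|},\qquad q(v)=p(\bar v)e^{\psi(v)(v-\bar v)} .$$
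The number $\psi(v)$ is a supergradient of the concave function $\log p$ at $\bar v$. Therefore
$$p(v+w)\le q(v)e^{\psi(v)w}\qquad\text{for all }v,w.\tag{3}$$
On $|v|\le\frac12-\gamma$ we have $q=p$, $p\psi^2\le48$ and $\gamma^2\psi^2/4\le1$. Outside this interval, $q$ has total mass $12\gamma^3$ and $\gamma^2\psi^2/4=1$. Using $e^x\le1+2x$ on $[0,1]$, we obtain
$$\int q(v)e^{\gamma^2\psi(v)^2/4}\,dv\le1+24\gamma^2+12e\gamma^3\le e^{41\gamma^2}.\tag{4}$$

Now run online gradient ascent with step size $\eta=\gamma^2/(2\rho^2)$:
$$\theta_1=0,\qquad v_i=y_i+\langle\theta_i,z_i\rangle,\qquad\theta_{i+1}=\theta_i+\eta\psi(v_i)z_i .$$
Telescoping $\|\theta_i-\varepsilon r\|_2^2$ shows that, for every $r$,
$$\sum_i\psi(v_i)\langle\varepsilon r-\theta_i,z_i\rangle\le\frac{\varepsilon^2D}{2\eta}+\frac{\eta\rho^2}2\sum_i\psi(v_i)^2 .$$
Applying (3) with $v=v_i$ and $w=\langle\varepsilon r-\theta_i,z_i\rangle$ yields
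$$\max_rF_h(r)\le e^{\varepsilon^2\rho^2D/\gamma^2}\prod_{i=1}^mq(v_i)e^{\gamma^2\psi(v_i)^2/4}.$$
Each $v_i$ is $y_i$ plus a function of $y_1,\dots,y_{i-1}$. Integrate in the order $y_m,\dots,y_1$ using (4). The result is at most the exponential of
$$\varepsilon^2\rho^2D/\gamma^2+41\gamma^2m=(6+\tfrac{41}6)\,\varepsilon\rho\sqrt{Dm}.\qquad∎$$

**Lemma A.2.** *If $\sigma=1/(\beta B)\le1$, then every $F:\{\pm1\}^D\to\mathbb R$ satisfies*
$$\mathbb E_\omega\big|\mathbb E_r[F(\pi_\omega-1)]\big|\le\delta\|F\|_{1+\sigma}.$$

*Proof.* The Fourier–Walsh coefficients of either type of link satisfy
$$\hat g(\emptyset)=0,\qquad\mathbb E\,\hat g(S)^2\le B^{-|S|},\qquad\mathbb E\,\hat g(S)\hat g(S')=0\quad(S\ne S').\tag{5}$$
This is immediate for a coordinate link. A sine link is the imaginary part of $\prod_a\big(\cos B^{-1/2}+\mathrm i\,w(a)v(a)\sin B^{-1/2}\big)$. So $\hat g(S)$ is $\prod_{a\in S}w(a)$ times a deterministic number of magnitude at most $B^{-|S|/2}$, which gives (5).

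For nonempty $S\subseteq[D]$, let $S_j$ be its part in block $j$, and let $J(S)=\{j:S_j\ne\emptyset\}$. Then
$$\hat\pi_\omega(S)=\bar c(J(S))\prod_{j\in J(S)}\hat g_j(S_j).$$
For distinct $S$ and $S'$ we have $\mathbb E\,\hat\pi_\omega(S)\hat\pi_\omega(S')=0$. This follows from the flip invariance of the code if $J(S)\ne J(S')$, and from (5) otherwise. Since $|J(S)|\le|S|$, we also have $\mathbb E\,\hat\pi_\omega(S)^2\le\delta^2\sigma^{|S|}$. Hence
$$\mathbb E_\omega\Big(\sum_{S\ne\emptyset}\hat F(S)\hat\pi_\omega(S)\Big)^2\le\delta^2\sum_S\sigma^{|S|}\hat F(S)^2 .$$
Bonami's hypercontractive inequality [25, Chapters 9–10] states that $\sum_S\sigma^{|S|}\hat F(S)^2\le\|F\|_{1+\sigma}^2$ for $\sigma\in[0,1]$. Cauchy–Schwarz completes the proof. ∎

The last lemma fixes the parameters for both applications. In those applications, only the first $s$ words of a code will correspond to actions.

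**Lemma A.3.** *Write $A=e^{n/1000}$. In each of the following designs there is a $(\delta,\beta)$-code of length $n$ with $M$ words such that*
$$16\,dmTQ\le A^{1/4},\qquad M\le A,\qquad T\delta e^{\alpha n/\beta}\le\frac s{4M}.\tag{6}$$

- *Design I: any $n\ge4000L$, with $s=M$, $\beta=1$ and $\alpha=1/4000$.*
- *Design II: $n=\lceil4000L\rceil$ and $s=1$, with $M$, $1/\beta$ and $1/\alpha$ all at most $e^{O(\sqrt{L\log L})}$.*

*Proof.* The first inequality follows from $n\ge4000L$.

For Design I, take $M=\lfloor A\rfloor$ independent uniform words and $\delta=M^{-1/2}$. Then $T\delta e^{\alpha n}\le\sqrt2\,TA^{-1/4}\le\frac14$.

For Design II, let $\tau=\lceil\sqrt{L/\log L}\rceil$. Take a field $\mathbb F$ of characteristic two with $n\le|\mathbb F|<2n$, and distinct elements $b_1,\dots,b_n\in\mathbb F$. Let $f_1,\dots,f_M$ be the polynomials over $\mathbb F$ of degree less than $\tau$. Draw one uniform $c\in\{\pm1\}^n$ and set
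$$c_u(j)=c(j)(-1)^{\mathrm{tr}f_u(b_j)},$$
where $\mathrm{tr}$ is the trace to $\mathbb F_2$. Any $\tau$ evaluations of a uniformly chosen polynomial are independent and uniform. So $\bar c(J)=0$ for $1\le|J|\le\tau$, and this is a $(\beta^{\tau/2},\beta)$-code for every $\beta\in(0,1]$.

Since $L\ge16$,
$$\log M\le\tau\log(2n)\le(\sqrt L+1)(9+\log L)\le4L\le\log A .$$
Choose $\beta=(12TM)^{-2/\tau}$ and $\alpha=\beta/n$. Then $T\delta e^{\alpha n/\beta}=e/(12M)\le1/(4M)$. Finally, $\tau\log(2n)$ and $L/\tau$ are both $O(\sqrt{L\log L})$, which gives the stated sizes. ∎

## B Proof of Theorem 4.1

### Part (a)

Consider the procedure of Section 4 with $\eta d\le1$. The estimates are unbiased. Since $\Sigma\succeq\eta d\,\Sigma_\mu$, they satisfy $\eta|\langle\hat\ell,x'\rangle|\le1$ for all $x'\in\mathcal K$. The usual exponential weights inequality gives, for every $\sigma^*\in\mathcal S$,
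$$\sum_{t,i}\mathbb E_{\sigma\sim q_{t,i}}\langle\hat\ell_{t,i},\sigma_t-\sigma_t^*\rangle\le\frac{\log|\mathcal S|}\eta+\eta\sum_{t,i}\mathbb E_{\sigma\sim q_{t,i}}\langle\hat\ell_{t,i},\sigma_t\rangle^2 .$$
Multiply by $1-\eta d$. In each round,
$$(1-\eta d)\,\mathbb E_{\sigma\sim q}\langle\hat\ell,\sigma_t\rangle^2\le\hat\ell^\top\Sigma\hat\ell\le x^\top\Sigma^{-1}x,$$
and the right side has expectation at most $d$. Exploration adds at most $2\eta d$ regret per round. With $\eta=\sqrt{\log|\mathcal S|/(3dmT)}$, the expected task-averaged regret against $\sigma^*$ is therefore at most
$$\sqrt{12\,dm\log|\mathcal S|/T}.\tag{7}$$
If this $\eta$ exceeds $1/d$, then (7) exceeds $2m$ and holds trivially.

For $\mathcal K\subseteq\{0,1\}^d$, let $\mathcal S$ contain all sequences of rank at most $k$. Each lies in the span of $k$ binary vectors. Such a span contains at most $2^k$ binary vectors, because it projects injectively onto some set of at most $k$ coordinates. So $|\mathcal S|\le2^{k(d+T)}$, and (7) gives the first bound.

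For general $\mathcal K$, use the norm whose unit ball is $\mathrm{conv}(\mathcal K\cup-\mathcal K)$. Losses are 1-Lipschitz in this norm. Among the optima, choose a basis of their span with maximal volume. By Cramer's rule, every optimum has coefficients in $[-1,1]$ in this basis.

Round the basis vectors and coefficients to $\zeta$-nets of the unit ball and of $[-1,1]$, which have sizes at most $(3/\zeta)^d$ and $3/\zeta$. Then move each resulting point to a nearest point of $\mathcal K$. Each optimum moves by at most $4k\zeta$. With $\zeta=1/(4km)$, this costs at most one per task and gives $\log|\mathcal S|\le k(d+T)\log(12km)$. ∎

### Parts (b) and (d)

For (b), use Design I with $n=\lfloor k/3\rfloor$, which is permitted for large $C$. For (d), use Design II. Let $B=\lfloor d/(3n)\rfloor$, and suppose for now that $\beta B\ge1$. This always holds in (b). Then $d/6\le D\le d/3$. Set
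$$N=\lceil A^{12}\rceil,\qquad\rho=\sqrt n,\qquad\varepsilon n=\min\Big\{\frac12,\ \frac\alpha{13}\sqrt{\frac{nD}m}\Big\},$$
so that $13\varepsilon\rho\sqrt{Dm}\le\alpha D$.

**The instance.** We use $2D+1$ coordinates, labelled $0$ and $(j,a,\pm)$ for $j\in[n]$ and $a\in[B]$. Draw $N$ independent keys with coordinate links. If key $v$ has link positions $a_1,\dots,a_n$ and words $c_u$, let $x^{v,u}$ be the indicator vector of $\{(j,a_j,c_u(j)):j\in[n]\}$. Define
$$\mathcal K_\Omega=\{e_0\}\cup\{x^{v,u}:v\le N,\ u\le s\}.$$
In (b) this set has at most $1+2A^{13}\le e^k$ elements.

Plant $\omega_\nu$ for a uniform $\nu$, and set
$$\ell_{t,i}(0)=\xi_{t,i}-\frac{\varepsilon n}2,\qquad\ell_{t,i}(j,a,\pm)=\frac{\xi_{t,i}}n\mp\varepsilon r_t^j(a).$$
Write $z(x)(j,a)=x(j,a,+)-x(j,a,-)$. For $x\in\mathrm{conv}\,\mathcal K_\Omega$,
$$\langle\ell_{t,i},x\rangle=\xi_{t,i}-\varepsilon V_t(x),\qquad V_t(x)=\frac n2x(0)+\langle r_t,z(x)\rangle .$$
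Here $\|z(x)\|_2\le\sqrt n$, $\|z(x)\|_1\le n$ and $|V_t(x)|\le n$. So all losses lie in $[-1,1]$. The regret of a round is $\varepsilon(\max V_t-V_t(x))\ge0$.

**The optima are similar.** Let $G$ be the event that $V_t(x^{v,u})<n/2$ for all $t$, all $v\ne\nu$ and all $u\le s$. In Design I, require this also for $v=\nu$ and $u\ne u_t$. In every case, the word involved is uniform given $r_t$ and the links. So $V_t(x^{v,u})$ is a sum of $n$ independent signs, and Hoeffding's inequality with (6) gives
$$\Pr(G^c)\le TNMe^{-n/8}\le A^{-2}.$$

On $G$, every task has an optimum among $e_0,x^{\nu,1},\dots,x^{\nu,s}$. The vector $x^{\nu,u}$ is an affine function of its word, so these points span at most $n+2$ dimensions. The sequence is thus $k$-similar in (b), and it has two optima in (d).

Call task $t$ *active* if $u_t\le s$. With coordinate links, planting forces $r_t^j(a_j)=c_{u_t}(j)$ for every $j$. So an active task has $V_t(x^{\nu,u_t})=n$. In Design I every task is active, and on $G$ its optimum has a gap of at least $\varepsilon n/2$, as stated in Section 4.

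**The learner does not find them.** Allow the learner to depend arbitrarily on $\Omega$. Write each played point as a convex combination of $e_0$ and the $x^{v,u}$, using the weights of least Euclidean norm. Let $H$ be the event that, in some round, the actions of key $\nu$ receive total weight greater than $\frac12$.

To bound $\Pr(H)$, alter the feedback by rounding each coordinate of $z(x)$ towards zero to a multiple of $1/N$. This shifts each observation by at most $D/N$. The density $p$ is symmetric, unimodal and bounded by $3$, so the total variation cost over all rounds is at most $3mTD/N$.

The term $\varepsilon nx(0)/2$ is known to the learner. The altered learner is therefore a prober with $|\mathcal Z|\le(3N)^D$. Under the null its actions are independent of $\nu$, and at most one key has weight above $\frac12$ in each round. So $H$ has null probability at most $mT/N$. Theorem 3.1(b), together with (6) and $\log(3N)\le2\sqrt N$, gives
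$$\Pr(H)\le\frac{mT(1+3D)}N+T\Gamma+T\sqrt{\frac{mD\log(3N)}{2N}}\le\frac s{4M}+2A^{-2}.$$

**The regret.** On $G\setminus H$, every played point has $V_t(x)\le3n/4$. Each round of an active task then costs at least $\varepsilon n/4$. The fraction of active tasks has mean $s/M$. Also $\Pr(G^c\cup H)\le s/(2M)$, because $3A^{-2}\le1/(4A)\le s/(4M)$. Hence
$$\mathbb E[\mathrm{Reg}\cdot\mathbf 1_G]\ge\frac{s\,\varepsilon nm}{8M}=\frac s{8M}\min\Big\{\frac m2,\ \frac\alpha{13}\sqrt{nDm}\Big\}.\tag{8}$$

There are finitely many values of $\Omega$. Suppose each admitted a learner whose worst-case expected regret on the relevant class of sequences was below the right side of (8). The losses and $G$ are independent of the learner's seed, so using these learners would contradict (8). Thus some fixed $\mathcal K_\Omega$ forces this regret.

Design I makes (8) equal to $\Omega(\min\{m,\sqrt{kdm}\})$. Design II makes it at least $e^{-O(\sqrt{L\log L})}\min\{m,\sqrt{dm}\}$.

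It remains to treat $\beta B<1$ in Design II. In that case $d\le3n(1+1/\beta)=e^{O(\sqrt{L\log L})}$. So (d) follows from the $\Omega(\sqrt m)$ bound for two actions proved at the end of part (c). ∎

### Part (c)

This is the hypercube argument of [12], repeated $k$ times as in [6, 7]. Let $n=\lfloor d/2\rfloor$, and let $\mathcal K$ contain the vectors that select one coordinate from each pair $(j,+),(j,-)$.

Split the tasks into at most $k$ consecutive groups, each with at most $2T/k$ tasks. Each group draws a fresh uniform $r\in\{\pm1\}^n$ and uses the losses
$$\ell_{t,i}(j,\pm)=\frac{\xi_{t,i}}n\mp\varepsilon r(j),\qquad\varepsilon=\min\Big\{\frac1{2n},\ \frac1{208}\sqrt{\frac k{2mT}}\Big\}.$$
There are at most $k$ distinct optima.

Fix the seed and the earlier groups, and view a whole group as one probing task with $D=n$ and $\rho=\sqrt n$. Lemma A.1 gives $\int\|F_h\|_\infty\,dy\le e^{n/16}$. For the probe $z$ of any given round, Hoeffding's inequality yields
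$$\Pr\big(\langle r,z\rangle\ge n/2\big)=\int\mathbb E_r\big[F_h(r)\mathbf 1\{\langle r,z\rangle\ge n/2\}\big]\,dy\le e^{n/16}e^{-n/8}\le e^{-1/16}.$$
Each round therefore has expected regret $\Omega(\varepsilon n)$, which proves (c).

The same argument with $n=1$ and one task per group gives regret $\Omega(\sqrt m)$ on a set of two actions, or on the segment joining them. ∎

## C Proof of Theorem 5.1

*Proof.* For (a), use Design I with $n=\lfloor k/3\rfloor$. For (b), use Design II. Let $B=\lfloor d/(3n)\rfloor$. As in Appendix B, the case $\beta B<1$ arises only in (b) and follows from the $\Omega(\sqrt m)$ bound on a segment. So assume $\beta B\ge1$, which gives $d/6\le D\le d/3$. Set
$$\rho=1,\qquad\varepsilon\sqrt D=\min\Big\{\frac1{32},\ \frac{\alpha D}{13\sqrt m}\Big\},$$
so that $13\varepsilon\rho\sqrt{Dm}\le\alpha D$.

**The instance.** Write points as $x=(x(1),x(2),z)$ with $z\in\mathbb R^D$, padded with zeros. Let $x^0=(1,1,0)$ and
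$$\mathcal K_0=\mathrm{conv}\big(\{x^0\}\cup\{(1,0,z):\|z\|_2\le1\}\big).$$
Draw a key $\omega$ whose sine links are given by $w_1,\dots,w_n$. For $1\le u\le s$, define the spike $x^u=(1,0,z^u)$, where
$$z^u=\frac8{\sqrt n}\big(c_u(1)w_1,\dots,c_u(n)w_n\big).$$
The action set is $\mathcal K_\omega=\mathrm{conv}(\mathcal K_0\cup\{x^1,\dots,x^s\})$. Plant $\omega$ and use the losses
$$\langle\ell_{t,i},x\rangle=\xi_{t,i}\,x(1)-\varepsilon V_t(x),\qquad V_t(x)=\tfrac32\sqrt D\,x(2)+\langle r_t,z\rangle .$$

On $\mathcal K_0$ we have $|V_t|\le\frac32\sqrt D$, and $x^0$ attains the maximum. So every task has an optimum over $\mathcal K_\omega$ among $x^0,\dots,x^s$. These points span at most $n+2\le k$ dimensions in (a), and there are two of them in (b).

**The spikes are better.** Let $X_{t,j}=\langle w_j,r_t^j\rangle/\sqrt B$. Then
$$V_t(x^u)=\frac{8\sqrt D}n\sum_{j=1}^nc_u(j)X_{t,j}.$$
Let $X$ denote a sum of $B$ independent signs divided by $\sqrt B$. Given the key and $u_t$, the variables $Y_j=c_{u_t}(j)X_{t,j}$ are independent. Each has density $1+\sin y$ relative to the law of $X$. By symmetry $|Y_j|$ has the law of $|X|$, so $\mathbb E|Y_j|\le1$. Moreover,
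$$\mathbb EY_j=\mathbb E[X\sin X]=\sqrt B\,\sin(B^{-1/2})\cos^{B-1}(B^{-1/2})\ge\frac56\Big(1-\frac1{2B}\Big)^{B-1}\ge\frac5{12}.$$

Let $W$ be $Y_j$ or $|Y_j|$. For $|\lambda|\le1$, the inequality $e^x\le1+x+2(\cosh x-1)$ gives
$$\mathbb Ee^{\lambda W}\le1+\lambda\mathbb EW+2(e^{\lambda^2/2}-1)\le e^{\lambda\mathbb EW+2\lambda^2}.$$
By Chernoff's bound, a sum of $n$ independent copies deviates from its mean by $bn$ in a given direction with probability at most $e^{-b^2n/8}$, for $0<b\le4$.

Let $G$ be the event that $\sum_jY_j\ge n/4$ and $\sum_j|Y_j|\le2n$ in every task. Taking $b=\frac16$ and $b=1$ gives
$$\Pr(G^c)\le2Te^{-n/288}\le A^{-2}.$$
On $G$ we have $|V_t|\le16\sqrt D$ throughout $\mathcal K_\omega$, so all losses lie in $[-1,1]$. Also $V_t(x^{u_t})\ge2\sqrt D$ whenever $u_t\le s$.

**The oracles do not reveal them.** Write $v_z$ for the part of a vector $v$ in the $z$ coordinates. Say that $v$ *exposes* the key if $v_z\ne0$ and $\langle v_z,z^u\rangle\ge\|v_z\|_2$ for some $u\le s$. The entries of each $z^u$ are independent and uniform on $\{\pm8/\sqrt n\}$. By Hoeffding's inequality, a fixed $v$ exposes the key with probability at most $Me^{-n/128}$.

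Assign a direction to each oracle call. An optimization call has direction equal to its objective $v$. A projection call at $y$ has direction $v=y-\Pi_0y$, where $\Pi_0$ is the projection onto $\mathcal K_0$. If the direction does not expose the key, the oracles for $\mathcal K_0$ and $\mathcal K_\omega$ give the same answer:

- For optimization with $v_z\ne0$, every spike is strictly suboptimal.
- For optimization with $v_z=0$, both oracles return $x^0$ if $v(2)>0$, and $(1,0,0)$ otherwise.
- For projection, $\langle v,x^u\rangle\le\max_{x\in\mathcal K_0}\langle v,x\rangle=\langle v,\Pi_0y\rangle$ for every spike. This is the optimality condition for $\Pi_0y$ to be the projection onto $\mathcal K_\omega$.

Run the learner on $\mathcal K_0$ with the losses above. It plays in $\mathcal K_0$, so it is a prober with $\rho=1$ that is not shown the key. Let $H$ be the event that the direction of one of its calls exposes the key. Under the null, all calls are independent of the key. Theorem 3.1(a) and (6) therefore give
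$$\Pr(H)\le QMe^{-n/128}+T\Gamma\le A^{-2}+\frac s{4M}.$$

**The regret.** Outside $H$, the run on $\mathcal K_\omega$ with the same seed and losses coincides with the run on $\mathcal K_0$. On $G\setminus H$, every round of a task with $u_t\le s$ therefore has regret at least $\varepsilon\sqrt D/2$. All other rounds have nonnegative regret. As before, $\Pr(G^c\cup H)\le s/(2M)$, so
$$\mathbb E[\mathrm{Reg}\cdot\mathbf 1_G]\ge\frac{s\,\varepsilon\sqrt D\,m}{4M}=\frac s{4M}\min\Big\{\frac m{32},\ \frac{\alpha D\sqrt m}{13}\Big\}.$$
The key, the losses and $G$ are independent of the seed. Hence some fixed key and loss sequence in $G$ force at least this expected regret. Design I gives (a), and Design II gives (b). ∎
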